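# Where state constraints cause no relaxation gap in parabolic boundary control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study scalar semilinear parabolic equations on a bounded connected $C^2$ domain of $\mathbb R^N$, $N\ge2$, with nonlinear, nonconvex Robin controls in $L^p$. The nonlinearities and their state derivatives are dominated in $L^{2(N+2)/3}$ in the cylinder and in $L^{2(N+1)}$ on its lateral boundary. Let $D$ be a closed subset of the cylinder. We prove that relaxation preserves the infimum for all such problems and all state constraints imposed on $D$ if and only if the projection of $D$ on the time axis has measure zero. No constraint qualification is needed. We also show that every relaxed trajectory is tracked by an ordinary one with the same initial state, within any continuous tolerance that is positive at almost every time, even on an infinite horizon.

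**Mathematics Subject Classification.** 49J45, 49J20, 93B07, 35B60.

**Keywords.** Relaxation gap, Young measures, state constraints, observability from measurable sets.

## 1. Introduction

We ask when relaxation changes the value of the problem

$$(P)\qquad \inf\ J(v)=\int_Q F(\cdot,y)+\int_\Sigma G(\cdot,y,v)+\int_\Omega L(\cdot,y(T)),$$

subject to

$$\partial_ty+Ay+\Phi(\cdot,y)=0\ \text{ in }Q,\qquad \partial_{n_A}y+\Psi(\cdot,y,v)=0\ \text{ on }\Sigma,\qquad y(0)=y_0,\tag{1.1}$$

$$y|_D\in Z,\tag{1.2}$$

$$v\in V_{ad}=\{v\in L^p(\Sigma)\mid v(x,t)\in K_V(x,t)\text{ a.e.}\}.$$

Here $Q=\Omega\times(0,T)$, $\Gamma=\partial\Omega$ and $\Sigma=\Gamma\times(0,T)$. The set $D\subset\overline Q$ is closed, and $Z$ is an arbitrary subset of $C(D)$. No convexity is assumed.

Replacing controls by Young measures [20, 22] gives a relaxed problem $(RP)$. The relaxation is *proper* if $\inf(P)=\inf(RP)$. Arada [3] developed this theory for (1.1) with unbounded controls. He showed that ordinary trajectories are uniformly dense among relaxed ones, and that properness is equivalent to stability of $\inf(P)$ under enlargement of the constraint. This leaves open how to recognize properness from the data, since an approximating trajectory may violate (1.2). For ordinary differential equations, the known criteria involve normality or conditions on the dynamics near the boundary of the constraint [4, 17]. Some condition is needed there even for terminal constraints. For instance, with $\dot x_1=v$, $\dot x_2=x_1^2$ and $v=\pm1$, the relaxed trajectory $x\equiv0$ cannot be matched at any positive time.

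Our results hold under the assumptions of Section 2. These follow [3], except that $\Omega$ is connected and the exponents $q>N/2+1$, $\gamma>N+1$ are raised to $q=2(N+2)/3$, $\gamma=2(N+1)$.

- *Properness* (Theorem 7.1). The relaxation is proper for all data and all $Z$ if and only if the time projection of $D$ is Lebesgue-null. Thus one may prescribe the whole state on a closed null set of times of Hausdorff dimension one. In contrast, prescribing it at a single point of $\overline\Omega$, on a closed set of times of positive measure, creates a gap for a linear equation with a suitable smooth potential.
- *Tracking* (Theorem 6.1). Relaxed trajectories can be followed within any continuous tolerance $\omega(t)$ that is positive almost everywhere. The horizon may be infinite, and the initial state is unchanged. For ordinary differential equations, the infinite-time theorem of Ingalls, Sontag and Wang [13] perturbs the initial state, and their counterexample shows that it must.
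- *Observability* (Theorem 5.1). Linear equations with a potential in $L^q(Q)$ and a Robin coefficient in $L^\gamma(\Sigma)$ are observable from every subset of $\Sigma$ of positive measure.

The last result is needed because a Young measure can be varied in both directions only where it mixes several values, and that set is merely measurable. The link between measurable control sets and bang-bang properties goes back to [16]. Boundary observability from such sets was proved in [2] for the Dirichlet heat equation, near an analytic part of $\Gamma$. For observation sets in $Q$, see [2, 6] and, for bounded space-time potentials, the recent papers [21, 23]. Bounded Robin coefficients with open control regions are treated in [9]. In our problem the Robin coefficient contains the control, so it is in general neither continuous nor bounded.

Sections 4 and 5 use Gaussian Carleman weights as in [7, 8], a subdivision argument modelled on Logunov and Malinnikova [15], and the telescoping method of [18]. The fixed point argument of Section 6 is customary in controllability [9]. In Section 7 the gap is produced by a random perturbation, in the spirit of [11]. Section 8 returns to the generalized Young measures of [3].

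## 2. Notation and assumptions

We fix $N\ge2$, $1\le p<\infty$, and

$$q=\tfrac23(N+2),\qquad\gamma=2(N+1).$$

The domain $\Omega\subset\mathbb R^N$ is bounded, connected and of class $C^2$. We have $A=-\operatorname{div}(a\nabla)$, where $a\in C^1(\overline\Omega)$ is symmetric and uniformly elliptic, and $\partial_{n_A}$ is the outward conormal derivative. The initial state belongs to $C(\overline\Omega)$. The multimapping $K_V$ is measurable, with nonempty closed values in $\mathbb R$. We write $\pi(x,t)=t$, and $|\cdot|$ for Lebesgue or surface measure.

The functions $\Phi,\Psi,F,G,L$ are Carathéodory and of class $C^1$ in $y$. Below, $\eta$ is nondecreasing and $C_0\in\mathbb R$.

**A1.** For some $\Phi_1\in L^q(Q)$, we have $|\Phi(\cdot,0)|\le\Phi_1$ and $C_0\le\Phi_y(\cdot,y)\le\Phi_1\eta(|y|)$.

**A2.** For some $\Psi_1\in L^\gamma(\Sigma)$,
$$|\Psi(\cdot,0,w)|\le\Psi_1+C|w|^{p/\gamma},\qquad C_0\le\Psi_y(\cdot,y,w)\le(\Psi_1+C|w|^{p/\gamma})\eta(|y|).$$

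**A3.** For some integrable $F_1,G_1,L_1$,
$$|F|+|F_y|\le F_1\eta(|y|),\qquad |G|+|G_y|\le(G_1+C|w|^p)\eta(|y|),\qquad |L|+|L_y|\le L_1\eta(|y|).$$

## 3. State equation

### 3.1. Linear equations

Consider

$$\partial_tu+Au+cu=h\ \text{ in }Q,\qquad\partial_{n_A}u+bu=f\ \text{ on }\Sigma,\qquad u(0)=u_0,\tag{3.1}$$

where $\|c\|_{L^q(Q)}+\|b\|_{L^\gamma(\Sigma)}\le M$. We call the problem *homogeneous* if $h=f=0$. Through Section 5, constants depend on $(c,b)$ only through $M$.

**Proposition 3.1** ([14, Chap. III], [19]). *For $h\in L^q(Q)$, $f\in L^\gamma(\Sigma)$ and $u_0\in C(\overline\Omega)$, problem (3.1) has a unique weak solution in $L^2(0,T;H^1(\Omega))\cap C(\overline Q)$. Its norm there is at most $C(\|h\|_q+\|f\|_\gamma+\|u_0\|_\infty)$. If $u_0=0$, the same bound holds for a Hölder norm on $\overline Q$.*

Subtracting the solution with $c=b=h=f=0$ and using Ascoli's theorem, we obtain the following consequence:

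$$\text{for fixed }u_0,\text{ weak convergence of }(c,b,h,f)\text{ implies uniform convergence of }u.\tag{3.2}$$

### 3.2. The relaxed equation

A *relaxed control* is a measurable family $\nu=(\nu_{x,t})$ of probability measures carried by $K_V(x,t)$, such that $\int_\Sigma\langle\nu,|w|^p\rangle<\infty$. Brackets denote integration in $w$. Its state $y_\nu$ and cost $J(\nu)$ are defined by replacing $\Psi$ and $G$ with $\langle\nu,\Psi\rangle$ and $\langle\nu,G\rangle$. Ordinary controls correspond to Dirac measures.

By Jensen's inequality, $\langle\nu,\Psi\rangle$ satisfies A2 with $\langle\nu,|w|^p\rangle$ in place of $|w|^p$. Hence, by [19, Th. 3.1], the state exists, is unique and belongs to $C(\overline Q)$. It is bounded in terms of $\|y_0\|_\infty$ and $\int_\Sigma\langle\nu,|w|^p\rangle$. We set

$$(RP)\qquad\inf\{J(\nu)\mid y_\nu|_D\in Z\},\qquad\text{with }\inf\emptyset=+\infty.$$

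### 3.3. Local form of the homogeneous problem

Let $X$ be a local $C^2$ parametrization of $\Gamma$. Let $\mathbf n_\varepsilon$ be the mollification at scale $\varepsilon$ of the inward conormal $-(an)\circ X$. As in [1], we use the coordinates
$$(x',x_N)\mapsto X(x')+x_N\mathbf n_{x_N}(x').$$
They are of class $C^{1,1}$, and they send $e_N$ to the conormal along $\Pi=\{x_N=0\}$. The transformed matrix $g$ therefore satisfies $g_{iN}=0$ on $\Pi$ for $i<N$, and stays Lipschitz after reflection. The even extension of a solution satisfies

$$\partial_tu-\operatorname{div}(g\nabla u)+d\cdot\nabla u+cu+bu\,\delta_\Pi=0.\tag{3.3}$$

Here $g=g(x)$ is symmetric, Lipschitz and elliptic, $d$ is bounded, and the new $c,b$ have norms at most $CM$. The equation is invariant under $x_N\mapsto-x_N$. In interior charts, (3.3) holds with $b=0$. We fix a finite atlas.

With $\tilde b=b\,1_{\{x_N>0\}}$, we have $bu\,\delta_\Pi=\partial_N(\tilde bu)-\tilde b\,\partial_Nu$. Since $\gamma>N+2$ and $q>N/2+1$, the theory of [14, Chap. III] applies to (3.3). It gives the local energy inequality, the local $L^2$–$L^\infty$ and Hölder estimates, and the $L^\infty$ estimate for the Dirichlet problem with a source $f\delta_\Pi$, $f\in L^\gamma$. Parabolic magnification does not increase the bounds on the coefficients.

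## 4. Propagation of smallness

### 4.1. A Carleman estimate

In this subsection $s=-t$, $m\ge1$, $\sigma=ms$, and $\mathcal O=\mathbb R^N\times(0,\sigma_0/m)$. Let $g(x,s)$ be symmetric and locally Lipschitz, let $\Pi$ be any hyperplane, and suppose that

$$|g-I|+|x||\nabla g|+s|\partial_sg|\le M'\sigma^{1/3},\qquad\|d\|_\infty+\|c\|_q+\|b\|_\gamma\le M'.\tag{4.1}$$

Put
$$\mathcal P=\partial_s+\operatorname{div}(g\nabla)-d\cdot\nabla-c-b\delta_\Pi,\qquad\varphi=-m\log\sigma+m\sigma^{1/4}-\frac{|x|^2}{8s}.$$

**Lemma 4.1.** *There are $\sigma_0\in(0,1/8)$ and $C$, depending only on $N$ and $M'$, such that*
$$\|e^\varphi U\|_2\le C\|e^\varphi\mathcal PU\|_2$$
*for every bounded $U$ with compact support in $\mathcal O$ and with $\nabla U,\ \mathcal PU\in L^2$.*

*Proof.* Set
$$\mathcal L=e^\varphi(\partial_s+\operatorname{div}g\nabla)e^{-\varphi},\qquad\mathcal E(w)=|\nabla w|^2+\Big(\frac ms+\frac{|x|^2}{s^2}\Big)w^2.$$

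**Step 1.** We show that, for $w\in C_c^\infty(\mathcal O)$,
$$\int\sigma^{1/4}\mathcal E(w)\le C\int s|\mathcal Lw|^2.\tag{4.2}$$

Let $Y=gx/2$ and $\mathcal D=s\partial_s+Y\cdot\nabla$. Then $s\mathcal Lw=\mathcal Dw+\frac12(\operatorname{div}Y)w+\mathcal Sw$, where
$$\mathcal Sw=s\operatorname{div}(g\nabla w)+Vw,\qquad V=m-\frac m4\sigma^{1/4}-\frac{2|x|^2-gx\cdot x}{16s}.$$
By (4.1),
$$\nabla Y=\tfrac12I+O(\sigma^{1/3}),\qquad\mathcal Dg=O(\sigma^{1/3}),\qquad\mathcal DV=-\tfrac m{16}\sigma^{1/4}+O(\sigma^{1/3}|x|^2/s).$$

Put $\mathcal Aw=\mathcal Dw+\frac N4w$. We use the scalar product of $L^2(dx\,ds/s)$, for which $(\mathcal Df,1)=-(f,\operatorname{div}Y)$. First,
$$2(\mathcal Aw,Vw)=\big(-\mathcal DV+(\tfrac N2-\operatorname{div}Y)V,\ w^2\big).$$
Next, with $\mathfrak q=s\,g\nabla w\cdot\nabla w$,
$$2s\,g\nabla w\cdot\nabla\mathcal Aw=\mathcal D\mathfrak q+\tfrac N2\mathfrak q+O(\sigma^{1/3})\mathfrak q,$$
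so that $(\mathcal Aw,s\operatorname{div}(g\nabla w))=O(\int\sigma^{1/3}\mathcal E(w))$. Expanding the square of $\mathcal Aw+\mathcal Sw=s\mathcal Lw+O(\sigma^{1/3})w$, we get
$$(\mathcal Sw,\mathcal Sw)+\frac1{16}\int\sigma^{1/4}\frac msw^2\le2\int s|\mathcal Lw|^2+C\int\sigma^{1/3}\mathcal E(w).$$
Integration by parts in $-(\mathcal Sw,\sigma^{1/4}w)$ shows that $\int\sigma^{1/4}\mathcal E(w)$ is at most a constant times the left side. For small $\sigma_0$ the last term is absorbed, which gives (4.2).

**Step 2.** To handle the surface term we pass to a dual norm, as in other Carleman estimates with rough data [12]. Let
$$[\psi]^2=\operatorname*{ess\,sup}_s\|\psi(s)\|_2^2+\int\mathcal E(\psi),$$
and let $\|\cdot\|_*$ be the dual norm. For $w=e^\varphi U$ and $w_1=\sigma^{1/8}w$, we claim that
$$[w_1]\le C\sqrt m\,\|\mathcal Lw\|_*.\tag{4.3}$$

Put $\mathcal L_1=\mathcal L-2m/s$. The operator $Y\cdot\nabla+\frac12\operatorname{div}Y$ is skew-symmetric, and $2m-V\ge m+|x|^2/(32s)$. Thus $\mathcal L_1$ is coercive in the direction of decreasing $s$. The variational solution of $\mathcal L_1\tilde w=f$ that vanishes near $\sigma=\sigma_0$ satisfies
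$$[\tilde w]\le C\|f\|_*.\tag{4.4}$$

Take $f=\mathcal Lw$. Then $\mathcal L(w-\tilde w)=-2m\tilde w/s$, so $w-\tilde w\in W^{2,1}_{2,\mathrm{loc}}$. Inequality (4.2) extends to this function by truncation and mollification. Indeed, the errors from cutoffs near $s=0$ and $|x|=\infty$ are bounded by tails of the finite integral $\int\mathcal E(w-\tilde w)$. Hence
$$\int\frac msw_1^2\le C\int\frac{m^2}s\tilde w^2\le Cm\|f\|_*^2.$$
Since $\mathcal L_1w_1=\sigma^{1/8}f+(\frac18-2m)w_1/s$, a second use of (4.4) gives (4.3).

**Step 3.** We have
$$\mathcal Lw=e^\varphi\mathcal PU+d\cdot\Big(\nabla w+\frac{xw}{4s}\Big)+cw+bw\,\delta_\Pi.$$
Let $\ell=\sqrt{s/m}=\sqrt\sigma/m$. The trace inequality and the parabolic embeddings [14, Chap. II, §3] bound each of
$$\|\psi/\ell\|_2,\qquad\|\psi\|_{2(N+2)/N},\qquad\|\psi/\sqrt\ell\|_{2,\Pi},\qquad\|\psi\|_{2(N+1)/N,\Pi}$$
by $C[\psi]$. The last two are space-time norms on $\Pi$.

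Put $\epsilon=\sigma_0^{1/8}m^{-1/2}$, so that $\sigma^{-1/8}\le\epsilon\,\ell^{-1/2}$. By Hölder's inequality and the values of $q$ and $\gamma$,
$$\int|cw\psi|\le\epsilon\int|c|\,\Big|\frac{w_1\psi}{\ell^2}\Big|^{1/4}|w_1\psi|^{3/4}\le C\epsilon[w_1][\psi],$$
$$\int_\Pi|bw\psi|\le\epsilon\int_\Pi|b|\,\Big|\frac{w_1\psi}{\ell}\Big|^{1/2}|w_1\psi|^{1/2}\le C\epsilon[w_1][\psi].$$
The drift term obeys the same bound, because $\sigma^{-1/8}\ell\le\epsilon$. For small $\sigma_0$, these three terms are absorbed in (4.3). Therefore
$$m\|w\|_2\le\|w_1/\ell\|_2\le C\sqrt m\,\|\ell e^\varphi\mathcal PU\|_2,$$
and we conclude since $\ell\le1/m$. ∎

### 4.2. Three-box inequalities

For $z=(x,t)$ and $z'=(x',t')$, let
$$d_m(z,z')=\max\big(|x-x'|,\sqrt{m|t-t'|}\big).$$
Let $R_m(z,r)$ be the closed $d_m$-ball in $\overline\Omega\times\mathbb R$, and put
$$S_m(z,r)=\max_{R_m(z,r)}|u|,\qquad R_m^+(z,r)=\{z'\in\overline\Omega\times\mathbb R\mid|x'-x|\le r,\ 2r^2\le m(t'-t)\le4r^2\}.$$
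The parameter $m$ will measure both the flatness of a box and the growth of $u$ on it.

**Proposition 4.2.** *There are $C_1,K,m_0,r_0$ with the following property. Let $m\ge m_0$ and $r\le r_0$, and let $u$ solve the homogeneous equation and boundary condition near $R_m(z,Kr)$. Then, for $z'\in R^+_m(z,r)$ and $0<\rho\le1/2$,*
$$S_m(z,r)\le\rho^{-C_1m}S_m(z',\rho r)+e^{-2m}S_m(z,Kr).\tag{4.5}$$
*If $z\in\Sigma$, then also*
$$S_m(z,r)\le e^{C_1m}\max_{\Sigma\cap R_m(z,Kr)}|u|+e^{-2m}S_m(z,Kr).\tag{4.6}$$

We take $K\ge4$ to be a power of $2$, and $m_0\ge N+2$ a power of $4$.

*Proof.* **Step 1.** Let $u$ solve (3.3) near $\{|x|\le1,\ 0\le\sigma\le1\}$, with $g(0)=I$ and $\Pi$ any hyperplane. Let $S(\rho)$ be the maximum of $|u|$ on $\{|x|\le\rho,\ 0\le\sigma\le\rho^2\}$. We claim that for each $\lambda\ge1$ there is $\delta>0$ such that, for $m\ge m_0$ and $\rho\le\delta$,
$$|u|\le e^{-2m}\big(\rho^{-6m}S(\rho)+S(1)\big)\quad\text{on }\{|x|\le\lambda\delta,\ \delta^2\le\sigma\le5\delta^2\}.\tag{4.7}$$

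Let $\chi_0$ be a smooth cutoff, equal to $1$ on $[0,\frac12]$ and to $0$ on $[\frac34,\infty)$. The matrix $I+\chi_0(|x|/(2\sigma^{1/3}))(g-I)$ satisfies (4.1), and equals $g$ for $|x|\le\sigma^{1/3}$. So Lemma 4.1 applies to $U=\chi u$, where
$$\chi=\chi_0(|x|\sigma^{-1/3})\,\chi_0(\sigma/\sigma_0)\,\big(1-\chi_0(\sigma/\rho^3)\big).$$

We have $|\mathcal PU|\le Cm\sigma^{-1}(|u|+|\nabla u|)$, and the support of $\mathcal PU$ has two parts.

- In the first, $\rho^3/2\le\sigma\le\rho^3$ and $|x|\le3\rho/4$. There $e^\varphi/\sigma\le(C\rho^{-6})^m$.
- In the second, $\sigma\ge\sigma_0/2$ or $|x|\ge\sigma^{1/3}/2$. There $e^\varphi/\sigma\le C^m$, because $\sigma^{-2}\exp(-\sigma^{-1/3}/32)$ is bounded.

By the energy inequality, the $L^2$ norms of $|u|+|\nabla u|$ on these parts are at most $CS(\rho)$ and $CS(1)$ respectively.

For small $\delta$, on $\{|x|\le2\lambda\delta,\ \delta^2/2\le\sigma\le6\delta^2\}$ we have $\chi=1$ and $e^\varphi\ge(6e^{\lambda^2}\delta^2)^{-m}$. The $L^2$ norm of $u$ on this set is therefore at most
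$$(C_\lambda\delta^2)^m\big(\rho^{-6m}S(\rho)+S(1)\big).$$
The local $L^\infty$ estimate on cylinders of radius $\delta/(2\sqrt m)$ costs a factor $C(m/\delta^2)^{(N+2)/4}\le(C/\delta)^m$. Taking $\delta$ small gives (4.7).

**Step 2.** Take a chart centred at $z'$, normalize $g$ there by a linear map, and magnify by the factor $\delta/r$. Choose $\lambda$ larger than twice the bi-Lipschitz constants of the normalized charts. Then $R_m(z,r)$ is mapped into the set in (4.7). Moreover,
$$S(\rho\delta/\lambda)\le S_m(z',\rho r),\qquad S(1)\le S_m(z,Kr)\quad\text{if }K\ge2+\lambda/\delta.$$
This proves (4.5). The same argument proves (4.5) for any solution of (3.3) in a chart, even or not, with full boxes of $\mathbb R^N\times\mathbb R$ and a constant $K_0$.

**Step 3.** Work in a boundary chart with $z=(0,0)$. Let $\mathcal C$ be the full box of radius $2K_0\lambda r$. Enlarge $K$ so that the upper half of $\mathcal C$ comes from $R_m(z,Kr)$, and reduce $r_0$ accordingly.

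Let $\varepsilon>\max_{\mathcal C\cap\Pi}|u|$. Choose a smooth $f$, supported in $\{x_N>0\}$, with $|f-u|\le2\varepsilon$ on the upper half of $\mathcal C$. Let $\tilde u$ solve (3.3) with $b=0$ in $\mathcal C$, with values $f$ on the parabolic boundary. Let $\tilde u^*$ be its reflection.

On the upper half, $\tilde u-\tilde u^*-u$ is a solution whose parabolic boundary values are bounded by $2\varepsilon$. On all of $\mathcal C$, the function $\tilde u+\tilde u^*-u$ has boundary values bounded by $2\varepsilon$ and source $bu\,\delta_\Pi$, where $|bu|\le\varepsilon|b|$. The $L^\infty$ estimate bounds both functions by $C\varepsilon$. Hence
$$|\tilde u-u1_{\{x_N>0\}}|\le C\varepsilon\quad\text{in }\mathcal C.$$
Apply (4.5) to $\tilde u$ with radius $\lambda r$, with $\rho=1/2$, and with $z'=(-\lambda re_N,\,3\lambda^2r^2/m)$. The small box lies in $\{x_N<0\}$, where $|\tilde u|\le C\varepsilon$. This yields (4.6), after increasing $C_1$. ∎

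## 5. Observability from measurable subsets of the boundary

**Theorem 5.1.** *Let $E\subset\Sigma$ be measurable, with $|E|>0$. There is $C=C(\Omega,A,T,M,E)$ such that every solution of the homogeneous problem (3.1) satisfies*
$$\|u(T)\|_\infty\le C\int_E|u|.$$

### 5.1. Preliminary results

Choose a patch $\Gamma_0=X(I_0)$ with $|E\cap(\Gamma_0\times\mathbb R)|>0$, where $I_0$ is a dyadic cube of side $r_1\le r_0$. Here $X$ is a bi-Lipschitz parametrization covering the $2r_1$-neighbourhood of $\Gamma_0$ in $\Gamma$. It is scaled so that cubes of side $r$ have images of diameter at most $r$.

For $m$ a power of $4$, an *$m$-cell of side $r\le r_1$* is a set $X(I)\times I'$, where $I$ is a dyadic cube of side $r$ and $I'$ is a dyadic interval of length $r^2/m$. We use four elementary facts.

- Two $m$-cells are nested or disjoint.
- An $(m/4)$-cell of side at most $r/2$ that meets an $m$-cell of side $r$ lies in it.
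- For a boundary point $z$ in the chart and dyadic $r$, the set $R^+_m(z,r)$ contains an $m$-cell of side $r$.
- The $d_m$-balls of radius $r$ in $\Gamma\times\mathbb R$ have measure comparable to $r^{N+1}/m$.

Put $C_2=C_1+3$. An $m$-cell of side $r$, with $m\ge m_0$, is *regular at height $H>0$* if each of its points $z$ satisfies $R_m(z,r)\subset\overline\Omega\times(0,T)$ and
$$S_m(z,r)\le H,\qquad S_m(z,\rho r)\ge\rho^{C_2m}H\quad(0<\rho\le\tfrac12).\tag{5.1}$$
Since $e^{-m}-e^{-2m}\ge2^{-3m}$, inequality (4.5) shows that
$$S_m(z_0,Kr)\le H\le e^mS_m(z_0,r)\quad\Longrightarrow\quad\text{(5.1) holds on }R_m^+(z_0,r).\tag{5.2}$$

**Lemma 5.2.** *There are $\rho_0,c_0,C_3>0$ with the following property. Let $P\subset\Gamma_0\times\mathbb R$ be an $m$-cell of side $r$, regular at height $H$. For $z\in P$ and $\rho\le\rho_0$, there are $r'\in[\rho^2r,\rho r]$ and an $(m/4)$-cell $P'\subset R_m(z,r')$, of side between $c_0r'$ and $r'$, such that:*

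- *if $m>m_0$, then $P'$ is regular at a height at least $\rho^{C_3m}H$;*
- *if $m=m_0$, then $|u|\ge\rho^{C_3m}H$ on $P'$.*

*Proof.* Let $\Lambda=6C_2\log(2K)$ and $\rho_0\le\min(\Lambda^{-1/2},1/(2K))$. Then
$$S_{\Lambda m}(z,\rho^2r)\ge S_m(z,\rho^3r)\ge\rho^{3C_2m}H.$$
Between $\rho^2r$ and $\rho r$ there are at least $\log(1/\rho)/(2\log2K)$ successive steps of ratio $2K$. One of them, ending at a radius $r'$, satisfies
$$H_1:=S_{\Lambda m}(z,r')\le e^{\Lambda m}S_{\Lambda m}\big(z,r'/(2K)\big).$$
By (4.6), there is $z_1\in\Sigma\cap R_{\Lambda m}(z,r'/2)$ with
$$|u(z_1)|\ge e^{-C_4m}H_1\ge e^{-C_4m}\rho^{3C_2m}H.$$

If $m=m_0$, the Hölder estimate gives $|u|\ge|u(z_1)|/2$ on a cell containing $z_1$, of side comparable to $r'$.

Otherwise, let $r_2$ be the largest dyadic number not exceeding $r'/(4\sqrt\Lambda)$. Then $R_{m/4}(z_1,r_2)\subset R_{\Lambda m}(z,r')$. So the numbers $S_{m/4}(z_1,K^{-i}r_2)$, $i\ge0$, all lie between $e^{-C_4m}H_1$ and $H_1$. Hence, for some $r_3=K^{-i}r_2$ with $1\le i\le\lceil4C_4\rceil$,
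$$H':=S_{m/4}(z_1,Kr_3)\le e^{m/4}S_{m/4}(z_1,r_3).$$
By (5.2), an $(m/4)$-cell of side $r_3$ in $R^+_{m/4}(z_1,r_3)$ is regular at height $H'\ge|u(z_1)|$. ∎

**Lemma 5.3.** *For each $\varepsilon>0$ there is $C_\varepsilon$ such that every $m$-cell $P\subset\Gamma_0\times\mathbb R$, regular at height $H$, satisfies*
$$\big|\{z\in P\mid|u(z)|<e^{-C_\varepsilon m}H\}\big|\le\varepsilon|P|.$$

*Proof.* **Step 1.** Let $r$ be the side of $P$. Fix $n\ge1$ and put $\rho_j=\rho_0^{3^j}$. Remove from $P$ all the cells given by Lemma 5.2 for $z\in P$ and $\rho=\rho_j$, $0\le j<n$. Let $Y$ be the remainder, and let
$$Y_j=\{z\in\Gamma\times\mathbb R\mid d_m(z,Y)\le\rho_jr\}.$$

Fix $j<n$. The boundary balls of centre $z\in Y$ and radius $r'=r'(z,\rho_j)$ lie in $Y_j$ and cover $Y_{j+1}$. Each contains a cell disjoint from $Y$. It therefore contains a boundary ball of radius $r'/C$ at distance at least $r'/C$ from $Y$. If $\rho_0$ is small, this ball misses $Y_{j+1}$, because $r'\ge\rho_j^2r$. Vitali's covering lemma gives $|Y_{j+1}|\le C|Y_j\setminus Y_{j+1}|$.

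It follows that $|Y|\le C\kappa^n|P|$, with a fixed $\kappa<1$. The maximal removed cells that meet $P$ are disjoint and lie in $P$. They satisfy the conclusion of Lemma 5.2 with the factor $\exp(-C3^nm)$ in place of $\rho^{C_3m}$.

**Step 2.** Repeat Step 1 in each of these cells, and continue until the case $m=m_0$ has been used. At generation $l=0,1,\dots$, take the least $n_l\ge1$ with $C\kappa^{n_l}\le\varepsilon(l+2)^{-2}$. The discarded sets have total measure at most $\varepsilon|P|$. Outside them,
$$|u|\ge H\exp\Big(-Cm\sum_{l\ge0}3^{n_l}4^{-l}\Big).$$
The series converges, since $3^{n_l}$ grows polynomially in $l$. ∎

### 5.2. Proof of Theorem 5.1

We may assume that $u(T)\ne0$. Then $u(t)\neq0$ for all $t$.

**Step 1.** Let $0<t'<t''<T$ and $\tau=t''-t'$, and let $I$ be the middle third of $(t',t'')$. Define $H$ and $\Delta\ge0$ by
$$H=\max_{[t',t'']}\|u(t)\|_\infty,\qquad e^{-\Delta}H=\min_{[t',t'']}\|u(t)\|_\infty.$$
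Proposition 3.1 gives $e^\Delta\le C\|u(t')\|_\infty/\|u(t'')\|_\infty$. We claim that, for some $m\le C(\Delta+1/\tau)$, all $m$-cells of side $r_1$ meeting $\Gamma_0\times I$ are regular at height $H$ and lie in $\Gamma_0\times(t',t'')$.

Fix $n$ such that any two points of $\overline\Omega$ are joined by $n$ steps of length at most $r_1$. Fix $\Lambda_1\ge4$ with $\Lambda_1^{C_2/2}\le e^{\Lambda_1}$. Put $\mu_i=m\Lambda_1^{i-n+1}$, where $m$ is the least power of $4$ for which $\mu_0\ge\max(m_0,\Delta,C_5/\tau)$.

Given a point $z_n$ of one of the cells, choose $z_i=(x_i,t_i)$, $0\le i<n$, such that
$$t_{i+1}-t_i=3r_1^2/\mu_i,\qquad|x_{i+1}-x_i|\le r_1,\qquad|u(z_0)|=\|u(t_0)\|_\infty.$$
If $C_5$ is large, the cells and all the boxes $R_{\mu_i}(z_i,Kr_1)$ lie between the times $t'$ and $t''$.

The inequality $S_{\mu_i}(z_i,r_1)\ge e^{-\mu_i}H$ holds for $i=0$. If it holds for $i$, then by (5.2) the point $z_{i+1}$ satisfies (5.1) with parameter $\mu_i$. Hence
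$$S_{\mu_{i+1}}(z_{i+1},r_1)\ge S_{\mu_i}(z_{i+1},r_1/\sqrt{\Lambda_1})\ge e^{-\mu_{i+1}}H.$$
By induction, $z_n$ satisfies (5.1) with parameter $\mu_{n-1}=m$. This proves the claim.

**Step 2.** Suppose that $|E\cap(\Gamma_0\times I)|\ge\beta\tau$. Lemma 5.3, with $\varepsilon=\beta/(2|\Gamma_0|)$, gives
$$\mathcal I:=\int_{E\cap\{t'<t<t''\}}|u|\ \ge\ \tfrac12\beta\tau\,e^{-C_\varepsilon m}\|u(t')\|_\infty.$$
The bounds on $m$ and $\Delta$ then yield
$$\|u(t'')\|_\infty\le e^{C/\tau}\,\mathcal I^\theta\,\|u(t')\|_\infty^{1-\theta},\tag{5.3}$$
where $C$ and $\theta\in(0,1)$ depend on $\beta$ but not on the interval.

**Step 3.** Let $t_*\in(0,T)$ be a Lebesgue point of $t\mapsto|\{x\in\Gamma_0\mid(x,t)\in E\}|$, with value $6\beta>0$. Put
$$\kappa=1-\theta/2,\qquad t_k=t_*+\kappa^k\tau_*,\qquad\tau_k=t_k-t_{k+1}.$$
For small $\tau_*$, inequality (5.3) applies to every $(t_{k+1},t_k)$. Let $\mathcal I_k$ be the corresponding integral, and put $\alpha_k=e^{-B/\tau_k}\|u(t_k)\|_\infty$. Since $1-\theta<\kappa$, a large $B$ gives
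$$\alpha_k\le\mathcal I_k^\theta\alpha_{k+1}^{1-\theta}\le\mathcal I_k+\alpha_{k+1}.$$
As $\alpha_k\to0$, summation gives $\alpha_0\le\int_E|u|$. Finally, $\|u(T)\|_\infty\le C\|u(t_0)\|_\infty$. ∎

**Corollary 5.4.** *Let $E\subset\Sigma$ have positive measure. For every $u_0\in C(\overline\Omega)$ there is $f$, vanishing outside $E$, such that $\|f\|_\infty\le C\|u_0\|_\infty$ and the solution of (3.1) with $h=0$ satisfies $u(T)=0$.*

*Proof.* Homogeneous adjoint solutions $\zeta$ with continuous final data satisfy
$$\int_\Omega u(T)\zeta(T)=\int_\Omega u_0\zeta(0)+\int_Ef\zeta.$$
By Theorem 5.1 with time reversed, $\zeta|_E\mapsto-\int_\Omega u_0\zeta(0)$ is a well-defined functional of norm at most $C\|u_0\|_\infty$ on a subspace of $L^1(E)$. The Hahn–Banach theorem provides $f$. ∎

## 6. Relaxation results

**Theorem 6.1.** *Assume A1–A3. Let $\nu$ be a relaxed control, and let $\omega:[0,T]\to[0,\infty)$ be continuous and positive almost everywhere. For every $\varepsilon>0$ there is $v\in V_{ad}$ such that $|J(v)-J(\nu)|\le\varepsilon$ and*
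$$\|y_v(t)-y_\nu(t)\|_\infty\le\omega(t)\quad\text{for all }t.\tag{6.1}$$
*Conclusion (6.1) also holds on $[0,\infty)$, when the assumptions and the $p$-integrability of controls are required on each bounded interval.*

### 6.1. Preliminary results

Fix $\nu$, and set
$$\bar y=y_\nu,\qquad\psi(\cdot,w)=\Psi(\cdot,\bar y,w),\qquad\bar\psi=\langle\nu,\psi\rangle,\qquad\mathbf k(\cdot,w)=\big(G(\cdot,\bar y,w),|w|^p\big).$$
The *mixing set* of $\nu$ is $E_\nu=\{\langle\nu,|\psi-\bar\psi|\rangle>0\}$. For an interval $I$, write $\Sigma_I=\Gamma\times I$. The first two lemmas are classical in substance [20, 22].

**Lemma 6.2.** *Let $\mu$ be a relaxed control on $\Sigma_I$. Let $h(x,t,w)\in\mathbb R^n$ be jointly measurable, with $\int\langle\mu,|h|\rangle<\infty$. Then some ordinary control $v$ satisfies $\int h(\cdot,v)=\int\langle\mu,h\rangle$.*

*Proof.* Add the components $|w|^p$ and $\operatorname{dist}(w,K_V)$ to $h$. Any measurable $v$ satisfying the identity is then admissible.

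By Lyapunov's theorem, the vectors $\int h(\cdot,v)$, with $h(\cdot,v)$ integrable, form a convex subset of $\mathbb R^n$. Let $v_\xi(x,t)$ be the $\xi$-quantile of $\mu_{x,t}$. The convex set contains $\int h(\cdot,v_\xi)$ for almost every $\xi\in(0,1)$. In finite dimension it therefore contains the mean of these vectors, which is $\int\langle\mu,h\rangle$. ∎

**Lemma 6.3.** *Fix a continuous initial state and a relaxed control $\mu$ on $\Sigma_I$. There are ordinary controls $v_n$ such that $y_{v_n}\to y_\mu$ uniformly and $\int\mathbf k(\cdot,v_n)=\int\langle\mu,\mathbf k\rangle$.*

*Proof.* Let $(\chi_i)$ be dense in $C(\overline{\Sigma_I})$. Apply Lemma 6.2 to $\mathbf k$ and to the functions $\chi_i\Psi(\cdot,y_\mu,w)$, $i\le n$. The resulting $v_n$ are bounded in $L^p$, and
$$f_n=\langle\mu,\Psi(\cdot,y_\mu,w)\rangle-\Psi(\cdot,y_\mu,v_n)\rightharpoonup0\quad\text{in }L^\gamma.$$
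The difference $y_{v_n}-y_\mu$ solves (3.1) with boundary source $f_n$, zero other data, and coefficients bounded in $L^q\times L^\gamma$. We conclude by (3.2), applied along subsequences. ∎

**Lemma 6.4.** *Let $I=[t',t'']$ satisfy $|E_\nu\cap\Sigma_I|>0$, and let $\varepsilon>0$. There is $\delta>0$ with the following property. For each continuous state at time $t'$ within $\delta$ of $\bar y(t')$, there is a relaxed control $\mu$ on $\Sigma_I$ whose trajectory $y$ satisfies*
$$y(t'')=\bar y(t''),\qquad\|y-\bar y\|_\infty\le\varepsilon,\qquad\Big|\int_{\Sigma_I}\langle\mu-\nu,\mathbf k\rangle\Big|\le\varepsilon.\tag{6.2}$$

*Proof.* Put
$$\vartheta=1_{\{\psi>\bar\psi\}}-\langle\nu,1_{\{\psi>\bar\psi\}}\rangle,\qquad\Theta(\cdot,y)=\langle\nu,\vartheta\,\Psi(\cdot,y,w)\rangle.$$
Then $|\vartheta|\le1$ and $\langle\nu,\vartheta\rangle=0$. On $E_\nu$ we have $\Theta(\cdot,\bar y)=\langle\nu,(\psi-\bar\psi)^+\rangle>0$. Since $\Theta$ is continuous in $y$, there are $\kappa>0$ and a set $E\subset E_\nu\cap\Sigma_I$ of positive measure on which $\Theta(\cdot,\bar y+\xi)\ge\kappa$ whenever $|\xi|\le\kappa$.

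For $u$ in the closed ball $\mathcal B$ of radius $\kappa$ in $C(\overline\Omega\times I)$, set
$$c_u=\int_0^1\Phi_y(\cdot,\bar y+\theta u)\,d\theta,\qquad b_u=\int_0^1\langle\nu,\Psi_y(\cdot,\bar y+\theta u,w)\rangle\,d\theta.$$
The map $u\mapsto(c_u,b_u)$ is bounded and continuous into $L^q\times L^\gamma$.

Let $\mathcal M(u)$ be the set of solutions of (3.1) on $I$, with these coefficients and $h=0$, that start from the given initial error and vanish at $t''$. We require the source $f$ to vanish outside $E$ and to satisfy $\|f\|_\infty\le C\delta$. This set is convex, and it is nonempty by Corollary 5.4. Its elements have norm $O(\delta)$, so they lie in $\mathcal B$ for small $\delta$. By (3.2), $\mathcal M$ has closed graph and relatively compact range. The Kakutani–Fan theorem gives $u\in\mathcal M(u)$, with a source $f$.

The function $y=\bar y+u$ solves the interior equation, and $\partial_{n_A}y+\langle\nu,\Psi(\cdot,y,w)\rangle=f$. Define
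$$\mu=\Big(1-\frac{f\,\vartheta}{\Theta(\cdot,y)}\Big)\nu\ \text{ on }E,\qquad\mu=\nu\ \text{ elsewhere}.$$
The density has mean one and differs from $1$ by $O(\delta)$. So $\mu$ is a relaxed control. Its state is $y$, and (6.2) holds for small $\delta$. ∎

**Lemma 6.5.** *For every $I=[t',t'']$ and $\varepsilon>0$, there is an ordinary control on $\Sigma_I$ whose trajectory from $\bar y(t')$ satisfies (6.2).*

*Proof.* Let $t^*$ be the least time in $I$ such that $|E_\nu\cap\Sigma_{[t^*,t'']}|=0$. On $[t^*,t'']$, apply Lemma 6.2 to $(\mathbf k,|\psi-\bar\psi|)$. The resulting control has $\psi(\cdot,v)=\bar\psi$ almost everywhere. It therefore reproduces $\bar y$ when started from $\bar y(t^*)$.

If $t^*>t'$, choose $t'=t_0<t_1<\cdots\to t^*$ such that each $\Sigma_{[t_j,t_{j+1}]}$ meets $E_\nu$ in positive measure. Let $\delta_j$ be given by Lemma 6.4 on $[t_j,t_{j+1}]$, for $\varepsilon_j=2^{-j-1}\varepsilon$.

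Suppose that the error at time $t_j$ is at most $\delta_j$. Lemma 6.4 gives a relaxed control that removes it at time $t_{j+1}$. By Lemma 6.3, we can replace this control by an ordinary one with the same integral of $\mathbf k$, changing the state by at most $\min(\varepsilon_j,\delta_{j+1})$. The induction then continues.

The errors in $\int\mathbf k$ sum to at most $\varepsilon$. In particular, the concatenated control belongs to $L^p$, so its state is continuous. This state is within $2\varepsilon_j$ of $\bar y$ on $[t_j,t_{j+1}]$, and hence equals $\bar y$ at time $t^*$. ∎

### 6.2. Proof of Theorem 6.1

Let $\varepsilon\le1$. Write $\{\omega>0\}\cap(0,T)$ as a union of compact intervals $I_j$, $j\ge1$, with disjoint interiors. On $I_j$, use Lemma 6.5 with accuracy $\min(2^{-j}\varepsilon,\min_{I_j}\omega)$. This defines $v$ almost everywhere, and
$$\Big|\int_\Sigma\big(\mathbf k(\cdot,v)-\langle\nu,\mathbf k\rangle\big)\Big|\le\varepsilon.$$
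In particular $v\in V_{ad}$.

Let $\nu^n$ equal $\delta_v$ over $I_1\cup\dots\cup I_n$ and $\nu$ elsewhere. Gluing finitely many trajectories shows that
$$\|y_{\nu^n}(t)-\bar y(t)\|_\infty\le\min(\varepsilon,\omega(t)).$$
The difference $y_{\nu^n}-y_v$ solves (3.1) with coefficients bounded in $L^q\times L^\gamma$. Its source $\Psi(\cdot,y_v,v)-\langle\nu^n,\Psi(\cdot,y_v,w)\rangle$ tends to zero in $L^\gamma$ by dominated convergence. So $y_v$ satisfies the same bound, which gives (6.1). By A3, $|J(v)-J(\nu)|\le C\varepsilon$ with $C$ independent of $\varepsilon$.

On $[0,\infty)$, apply the result on each $[n,n+1]$ with the tolerance $\min(\omega,\operatorname{dist}(\cdot,\mathbb Z))$, and concatenate. ∎

## 7. Properness of the relaxation

**Theorem 7.1.** *Let $\Omega$, $A$ and $p$ be as in Section 2. For a nonempty closed set $D\subset\overline Q$, the following are equivalent.*

*(i) $|\pi(D)|=0$.*

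*(ii) $\inf(P)=\inf(RP)$ for all data satisfying A1–A3 and all $Z\subset C(D)$.*

*If $|\pi(D)|>0$, there are $c\in C^\infty(\mathbb R^{N+1})$ and an open set $\Gamma_1\subset\Gamma$ such that the problem*
$$\begin{gathered}\inf\int_\Sigma(1-|v|),\qquad v\in\{-1,0,1\},\qquad y=0\text{ on }D,\\ \partial_ty+Ay+cy=0,\qquad\partial_{n_A}y=v1_{\Gamma_1},\qquad y(0)=0,\end{gathered}\tag{7.1}$$
*is feasible and satisfies $\inf(P)>0=\inf(RP)$.*

Problem (7.1) satisfies A1–A3 once its data are truncated outside $|w|\le1$.

### 7.1. Preliminary results

Suppose that $|\pi(D)|>0$, and fix $0<r_*<\frac18\operatorname{diam}\Gamma$. There are $x_*\in\overline\Omega$ and $\tau>0$ such that
$$D_1=D\cap\big(\overline B(x_*,r_*)\times[\tau,T-\tau]\big)$$
has a projection $\mathcal T$ of positive measure. Put
$$\Gamma_1=\Gamma\setminus\overline B(x_*,4r_*)\ne\emptyset,\qquad Q_*=\big(\overline\Omega\cap\overline B(x_*,2r_*)\big)\times[0,T].$$
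Let $\mathcal F$ be the closed unit ball of $L^\infty(\Gamma_1\times(0,T))$. For smooth $c$ and $f\in\mathcal F$, extended by zero, let $u^{c,f}$ solve (3.1) with $b=h=u_0=0$.

Write $R^-(x,t,\rho)=R_1((x,t-2\rho^2),\rho)$. For integers $k\ge2$ with $k^2>4/\tau$, let $\mathcal T_k(u)$ be the set of times $t$ for which some $(x,t)\in D_1$ satisfies
$$\max_{R^-(x,t,\rho)}|u|\ge\rho^k\quad\text{for all }0<\rho\le1/k.$$
These sets are closed and increase with $k$.

**Lemma 7.2.** *If $u=u^{c,f}$ and $t\in\mathcal T\setminus\bigcup_k\mathcal T_k(u)$, then $u(t)=0$.*

*Proof.* The homogeneous equation and boundary condition hold over the connected set $O=\Omega\cup(\overline\Omega\cap B(x_*,4r_*))$. Call $x\in O$ *flat* if, for each $k$, there is $\rho_k\le1/k$ such that $|u|<\rho_k^k$ on $R^-(x,t,\rho_k)$. By hypothesis, a flat point exists.

Let $x$ be flat, and choose $r\le r_0$ with $\overline\Omega\cap\overline B(x,Kr)\subset O$. For large real $m$, apply (4.5) with
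$$z=(x,t-3r^2/m),\qquad z'=(x,t-2\rho_k^2),\qquad\rho=\rho_k/r.$$
Letting $k\to\infty$ gives $S_m(z,r)\le e^{-2m}\|u\|_\infty$. Thus
$$|u(x',t-s)|\le e^{-6r^2/s}\|u\|_\infty\quad\text{for }|x'-x|\le r\text{ and small }s>0.$$
So all points within $r/2$ of $x$ are flat. Since $r$ can be chosen locally uniformly in $O$, the set of flat points is open and closed. Hence it equals $O$, and $u(t)=0$. ∎

The next lemma uses nested domains in the manner of [5].

**Lemma 7.3.** *For fixed $c$ and $0<\varepsilon<1/2$, the family $\{u^{c,f}\mid f\in\mathcal F\}$ contains an $\varepsilon$-net for the norm of $C(Q_*)$ with at most $\exp(C|\log\varepsilon|^C)$ elements.*

*Proof.* Fix $n\ge1$. On the linear span of the family, for $0\le j\le n$, let $|u|_j$ be the maximum of $|u|$ over the points of $\overline Q$ with $|x-x_*|\le(3-j/n)r_*$. Extend $u$ by zero to negative times. The local Hölder estimate bounds a fixed Hölder norm of $u$ on the set of index $j+1$ by $Cn|u|_j$.

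Rounding values on a grid of $Cn^C$ points therefore covers $\{|u|_j\le1\}$ by $\exp(Cn^C)$ balls of radius $1/2$ for $|\cdot|_{j+1}$, with centres in the span. By linearity and iteration, the family is covered by $\exp(Cn^{C+1})$ balls of radius $C2^{-n}$ for $|\cdot|_n$. Take $n$ of order $|\log\varepsilon|$, and pick one member of the family in each ball that meets it. ∎

### 7.2. A genericity result

**Proposition 7.4.** *Let $\mathcal N_k$ be the set of $c\in C^\infty(\mathbb R^{N+1})$ for which some $f\in\mathcal F$ satisfies*
$$u^{c,f}=0\text{ on }D_1,\qquad|\mathcal T_k(u^{c,f})|\ge1/k.$$
*Then $\mathcal N_k$ is closed and has empty interior.*

*Proof.* **Step 1.** Let $c_n\to c$, with $c_n\in\mathcal N_k$ and corresponding sources $f_n$. Along a subsequence, $f_n$ converges weakly-star to some $f\in\mathcal F$. By (3.2), $u^{c_n,f_n}\to u^{c,f}$ uniformly. By compactness of $D_1$, the set $\limsup_n\mathcal T_k(u^{c_n,f_n})$ is contained in $\mathcal T_k(u^{c,f})$. Its measure is at least $1/k$, so $c\in\mathcal N_k$.

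**Step 2.** Fix $c$ and an integer $l\ge0$. We construct a perturbation of $c$, arbitrarily small in $C^l$, that lies outside $\mathcal N_k$. Let $\alpha\in(0,1)$ be an exponent for which the $u^{c,f}$ are uniformly Hölder continuous in the Euclidean distance. For small $\rho$, put
$$\ell=\rho^{(k+3)/\alpha},\qquad\kappa=\rho^{k+1}\ell^{N+1},\qquad\delta=\rho\kappa\ell^l,\qquad n=\lfloor1/(4k\rho^2)\rfloor.$$

Take a partition of unity $\chi_j=\chi(\cdot/\ell-j)$, $j\in\mathbb Z^{N+1}$, with a fixed $0\le\chi\in C_c^\infty$. Keep the indices for which $\operatorname{supp}\chi_j$ meets $\overline B(x_*,3r_*/2)\times[0,T]$. Let $h=\sum_j\xi_j\chi_j$, where the $\xi_j$ are independent uniform signs. Then $|h|\le1$, the support of $h|_{\overline Q}$ lies in $Q_*$, and $\delta h\to0$ in $C^l$ as $\rho\to0$.

Let $\mathcal G$ map an interior source to the solution of (3.1) with potential $c$ and $b=f=u_0=0$. Fix a $\delta^2$-net from Lemma 7.3. Since $u^{c+\delta h,f}=u^{c,f}-\delta\mathcal G(hu^{c+\delta h,f})$, for each $f\in\mathcal F$ there is a net element $\zeta$ with
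$$u^{c+\delta h,f}=\zeta-\delta\,\mathcal G(h\zeta)+O(\delta^2)\quad\text{on }Q_*.\tag{7.2}$$

Call $\zeta$ *rich* if there are $z_i=(x_i,t_i)\in D_1$, $1\le i\le n$, such that
$$t_{i+1}-t_i\ge4\rho^2,\qquad\max_{R^-(x_i,t_i,\rho)}|\zeta|\ge\rho^k/2.$$
For each rich $\zeta$, fix such points, independently of the signs.

Suppose that $c+\delta h\in\mathcal N_k$, with source $f$. A closed set of times of measure at least $1/k$ contains $n$ points separated by $4\rho^2$. So, for small $\rho$, the element $\zeta$ in (7.2) is rich. Since $u^{c+\delta h,f}$ vanishes on all of $D_1$, the points fixed for $\zeta$ satisfy
$$|\zeta(z_i)-\delta\,\mathcal G(h\zeta)(z_i)|<\delta\kappa\qquad(1\le i\le n).\tag{7.3}$$

**Step 3.** Fix a rich $\zeta$. We show that (7.3) has probability at most $2^{-n}$.

For each $i$, choose $j(i)$ such that $\chi_{j(i)}\ge1/C$ on a ball of radius $\ell/C$ around a maximum point of $|\zeta|$ in $R^-(x_i,t_i,\rho)$. On $\overline Q\cap\operatorname{supp}\chi_{j(i)}$, the function $\zeta$ has constant sign and $|\zeta|\ge\rho^k/4$. Moreover,
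$$\operatorname{supp}\chi_{j(i)}\subset B(x_i,2\rho)\times(t_i-4\rho^2,\,t_i-\rho^2/2).$$
The Neumann heat kernel of $A$ is at least $C^{-1}t^{-N/2}e^{-C|x-x'|^2/t}$ for $t\le T$ [10]. By comparison, the kernel of $\mathcal G$ has a lower bound of the same form. Therefore, for small $\rho$,
$$|\mathcal G(\chi_{j(i)}\zeta)(z_i)|\ge C^{-1}\rho^k\ell^{N+1}\ge\kappa.$$

Freeze all signs other than $\xi_{j(1)},\dots,\xi_{j(n)}$. By causality, the $i$-th expression in (7.3) does not depend on $\xi_{j(i')}$ for $i'>i$. Reversing $\xi_{j(i)}$ changes it by at least $2\delta\kappa$. By induction on $i$, at most one of the $2^n$ choices satisfies (7.3).

Summing over the net, the probability that $c+\delta h\in\mathcal N_k$ is at most $2^{-n}\exp(C|\log\rho|^C)$. This is less than one for small $\rho$. ∎

### 7.3. Proof of Theorem 7.1

Assume (i). Apply Theorem 6.1 with $\omega=\operatorname{dist}(\cdot,\pi(D))$. Every relaxed trajectory then agrees on $D$ with ordinary trajectories of arbitrarily close cost. This gives $\inf(P)\le\inf(RP)$, and the reverse inequality is immediate.

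Now let $|\pi(D)|>0$. By Baire's theorem, we can choose $c\notin\bigcup_k\mathcal N_k$. In (7.1) the control $v=0$ is feasible. The relaxed control $\frac12(\delta_{-1}+\delta_1)$ has state zero and cost zero, so $\inf(RP)=0$.

Let $v$ be any feasible ordinary control, with state $y$. The sets $\mathcal T_k(y)$ increase and have measure less than $1/k$, so they are all null. By Lemma 7.2, $y(t)=0$ for almost every $t\in\mathcal T$.

For $\phi\in C^1(\overline\Omega)$, the function $t\mapsto\int_\Omega y(t)\phi$ is absolutely continuous. Its derivative vanishes almost everywhere on its zero set. The weak formulation therefore gives $\int_{\Gamma_1}v(t)\phi=0$ for almost every $t\in\mathcal T$. Using a countable dense family of $\phi$, we find that $v=0$ almost everywhere on $\Gamma_1\times\mathcal T$. Consequently
$$\inf(P)\ge|\Gamma_1|\,|\mathcal T|>0.\qquad∎$$

## 8. Final remarks

The generalized Young measures of [3] also record concentration. The next result shows that concentration does not reopen the gap.

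**Corollary 8.1.** *Assume A1–A3 and $|\pi(D)|=0$, and let $Z$ be closed.*

*(a) Suppose that $G\ge-G_1\eta(|y|)$. If $(v_n)\subset V_{ad}$ is bounded in $L^p$ and $\operatorname{dist}(y_{v_n}|_D,Z)\to0$, then $\inf(P)\le\liminf J(v_n)$.*

*(b) If $V_{ad}$ is bounded in $L^p$, then $\{y_v|_D\mid v\in V_{ad}\}$ is compact in $C(D)$. If moreover $F=G=0$ and $(P)$ is feasible, then $(P)$ has an ordinary solution.*

*Proof.* A bounded sequence in $V_{ad}$ has a subsequence that generates a relaxed control $\nu$ [20]. As in Lemma 6.3, its states converge uniformly to $y_\nu$.

In (a), start from a subsequence realizing the lower limit. Then $y_\nu|_D\in Z$, and lower semicontinuity for Young measures gives $J(\nu)\le\liminf J(v_n)$. Theorem 7.1 applies.

In (b), Theorem 6.1 gives an ordinary state equal to $y_\nu$ on $D\cup(\overline\Omega\times\{T\})$. Both assertions follow. ∎

By [3, Th. 7.1 and Prop. 7.3], the state and cost of a generalized Young measure are limits along a bounded sequence of ordinary controls. So, when the hypotheses of [3] and of (a) both hold, the relaxed problem of [3] also has the value $\inf(P)$.

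Theorem 6.1 is sharp in two respects. Take $\Phi=0$, $y_0=0$, flux $v\in\{-1,1\}$, cost $\int_Qy^2$, and the relaxed control $\frac12(\delta_{-1}+\delta_1)$. The last argument of Section 7.3 shows that no ordinary state vanishes on a set of times of positive measure. Hence $\omega$ must be positive almost everywhere, and the cost cannot in general be matched exactly.

The values of $q$ and $\gamma$ come from Step 3 of Lemma 4.1. We do not know whether Theorem 6.1 holds in the whole range $q>N/2+1$, $\gamma>N+1$ considered in [3].

## References

[1] V. Adolfsson and L. Escauriaza, $C^{1,\alpha}$ domains and unique continuation at the boundary. *Comm. Pure Appl. Math.* **50** (1997) 935–969.

[2] J. Apraiz, L. Escauriaza, G. Wang and C. Zhang, Observability inequalities and measurable sets. *J. Eur. Math. Soc.* **16** (2014) 2433–2475.

[3] N. Arada, Relaxation of optimal control problems in $L^p$-spaces. *ESAIM: COCV* **6** (2001) 73–95.

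[4] N. Augier, M. Korda and R. Rios-Zertuche, Sufficient conditions for the absence of relaxation gaps in state-constrained optimal control. arXiv:2503.13780.

[5] M. Bebendorf and W. Hackbusch, Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients. *Numer. Math.* **95** (2003) 1–28.

[6] N. Burq and I. Moyano, Propagation of smallness and control for heat equations. *J. Eur. Math. Soc.* **25** (2023) 1349–1377.

[7] L. Escauriaza and F.J. Fernández, Unique continuation for parabolic operators. *Ark. Mat.* **41** (2003) 35–60.

[8] L. Escauriaza, F.J. Fernández and S. Vessella, Doubling properties of caloric functions. *Appl. Anal.* **85** (2006) 205–223.

[9] E. Fernández-Cara, M. González-Burgos, S. Guerrero and J.-P. Puel, Exact controllability to the trajectories of the heat equation with Fourier boundary conditions: the semilinear case. *ESAIM: COCV* **12** (2006) 466–483. The linear case is treated in the same volume, 442–465.

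[10] P. Gyrya and L. Saloff-Coste, *Neumann and Dirichlet Heat Kernels in Inner Uniform Domains*. Astérisque **336** (2011).

[11] B.R. Hunt and V.Yu. Kaloshin, Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces. *Nonlinearity* **12** (1999) 1263–1275.

[12] O.Yu. Imanuvilov and M. Yamamoto, Carleman inequalities for parabolic equations in Sobolev spaces of negative order and exact controllability for semilinear parabolic equations. *Publ. RIMS* **39** (2003) 227–274.

[13] B. Ingalls, E.D. Sontag and Y. Wang, An infinite-time relaxation theorem for differential inclusions. *Proc. Amer. Math. Soc.* **131** (2003) 487–499.

[14] O.A. Ladyzhenskaya, V.A. Solonnikov and N.N. Ural'tseva, *Linear and Quasilinear Equations of Parabolic Type*. AMS (1968).

[15] A. Logunov and E. Malinnikova, Lecture notes on quantitative unique continuation for solutions of second order elliptic equations. arXiv:1903.10619.

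[16] V.J. Mizel and T.I. Seidman, An abstract bang-bang principle and time-optimal boundary control of the heat equation. *SIAM J. Control Optim.* **35** (1997) 1204–1216.

[17] M. Palladino and R.B. Vinter, Minimizers that are not also relaxed minimizers. *SIAM J. Control Optim.* **52** (2014) 2164–2179.

[18] K.D. Phung and G. Wang, An observability estimate for parabolic equations from a measurable set in time and its applications. *J. Eur. Math. Soc.* **15** (2013) 681–703.

[19] J.-P. Raymond and H. Zidani, Hamiltonian Pontryagin's principles for control problems governed by semilinear parabolic equations. *Appl. Math. Optim.* **39** (1999) 143–177.

[20] T. Roubíček, *Relaxation in Optimization Theory and Variational Calculus*. De Gruyter (1997).

[21] M. Wang and C. Zhang, Observability from measurable sets for heat equations with bounded space-time potentials. arXiv:2611.16811.

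[22] J. Warga, *Optimal Control of Differential and Functional Equations*. Academic Press (1972).

[23] X. Zhu, Observability from measurable sets for one-dimensional heat equations with bounded spacetime potentials. arXiv:2610.05704.
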